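\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ser}{\mathcal{S}}

\title{On the stability thresholds of schedulers for structured parallel computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rito and Paulino call a scheduler of dag computations \emph{algorithm short-term stable} on an interval $I$ if, in every round whose ratio of idle processors lies in $I$, the processors that have a backlog are expected to reduce it. They showed that Work Stealing lacks this property and that a variant which also spreads work has it on $[0.7375,1[$. They left open whether stability can be combined with the time, communication and space bounds of Work Stealing.

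In their synchronous shared-memory model, we lower the threshold from $0.7375$ to any $\varepsilon>0$, with a guarantee for each backlogged processor separately. After a set-up that depends only on $\varepsilon$ and the number $P$ of processors, our scheduler has rounds of $O(\log\log(4/\varepsilon))$ steps. For work $T_1$ and span $T_\infty$, it takes $T_1/P+O(T_\infty)$ rounds and $O(PT_\infty)$ node migrations in expectation, and on fully strict computations it uses $O(P)$ times the serial space. The constants do not depend on $\varepsilon$. If rounds may last $O(\log\log P)$ steps, it is stable on all of $]0,1[$. A simpler scheduler, in which only idle processors steal and each takes at most $b$ nodes, attains every threshold above $1/(b+1)$. For fixed parameters it keeps the three bounds even when failed steal attempts count as communication. For large $P$, the value $1/(b+1)$ is optimal in a natural class of schedulers that feed only idle processors.
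\end{abstract}

\section{Introduction}
\label{sec:intro}

Work Stealing (WS) is the standard way to run a structured parallel computation. Every processor keeps its ready work in a deque, and a processor that has none tries to take some from a random victim. On $P$ processors, a computation with work $T_1$ and span $T_\infty$ takes expected time $O(T_1/P+T_\infty)$ and causes $O(PT_\infty)$ expected steal attempts. A fully strict computation uses at most $P$ times its serial space~\cite{BL99,ABP01}.

These bounds describe whole executions. They do not prevent work from piling up at one processor, round after round, while others are idle. Rito and Paulino~\cite{RP18} introduced \emph{algorithm short-term stability} to measure this effect. It requires the backlogged processors to reduce their backlog in expectation whenever the ratio of idle processors lies in a given interval. They proved that WS is stable with respect to no interval. Their main theorem is that a Work Stealing and Spreading algorithm (WSS) is stable with respect to $[0.7375,1[$. We know of no later improvement.

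That theorem applies only when almost three quarters of the machine is idle. Moreover, WSS attempts a donation at every fork, even if all processors are busy. Rito and Paulino therefore asked for a practical stable scheduler that retains the time, communication and space guarantees of WS. We address both points in their synchronous model. Our contributions are:
\begin{itemize}[itemsep=2pt]
\item A method of stealing in batches, with a single analysis that bounds the change of every backlog together with time, migrations and, for fully strict computations, space (Section~\ref{sec:method}).

\item A \emph{Batched Work Stealing} algorithm in which an idle processor takes at most $b$ nodes per round. It is stable with respect to $[\theta,1[$ for any chosen $\theta>1/(b+1)$, and for fixed $b$ and $\theta$ it meets the three bounds of WS up to constant factors (Theorem~\ref{thm:bws}). This settles the mathematical part of the question above. For large $P$, no \emph{idle-directed} scheduler with the same $b$ has a threshold below $1/(b+1)$ (Theorem~\ref{thm:lower}). WS and WSS belong to this class, with $b=1$.

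\item Our main result, a \emph{Work Stealing and Refilling} algorithm that is stable with respect to $[\varepsilon,1[$ with rounds of $O(\log\log(4/\varepsilon))$ steps, after a one-time set-up (Theorem~\ref{thm:wsr}). Idle-directed schedulers need $\Omega(1/\varepsilon)$ steps for this when $P$ is large. Our bounds on rounds, migrations and space do not depend on $\varepsilon$, but the algorithm runs a global matching procedure in every round. With rounds of $O(\log\log P)$ steps it is stable with respect to $]0,1[$ (Corollary~\ref{cor:whole}).
\end{itemize}

\section{A per-processor stability criterion}
\label{sec:criterion}

We use the framework of~\cite{RP18}. A computation is a dag with one root, one sink and out-degree at most two. It has $T_1$ nodes, and a longest path has $T_\infty$ nodes. A node is \emph{ready} if its predecessors have been executed and it has not. It is \emph{enabled} by the last predecessor to be executed, with ties broken arbitrarily. Every ready node is \emph{attached} to one processor, initially the one that enabled it.

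There are $P\ge2$ synchronous processors with a shared memory. Each instruction, including a random choice or a compare-and-swap (CAS), takes one step regardless of contention. If several simultaneous CAS instructions find the expected value in a cell, exactly one succeeds. Hence the machine simulates a concurrent-read concurrent-write (CRCW) PRAM with arbitrary write resolution, with constant slowdown.

An execution is divided into \emph{rounds} $t=0,1,\dots$ of $L$ steps each. In a round, a processor executes at most one node, which must be attached to it when the round starts, and a node migrates at most once. As in~\cite{RP18}, $L$ is a constant, independent of $P$ and of the computation. The only exception is Corollary~\ref{cor:whole}. The symbol $\log$ denotes the binary logarithm.

\begin{definition}
Let $R_t(p)$ be the set of nodes attached to processor $p$ at the start of round $t$, and $C_t(p)$ the set of nodes that $p$ executes in that round. Processor $p$ is \emph{idle} if $C_t(p)=\emptyset$ and \emph{busy} otherwise. The ratio of idle processors is $\alpha_t$. The \emph{backlog} of $p$ is
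\[B_t(p)=|R_t(p)-C_t(p)|.\]
The processors with $B_t(p)=0$ are \emph{self-stable} and form the set $S_t$. The others form the set $U_t$.
\end{definition}

\subsection{Stability and local stability}

We write $\E_t$ for expectation conditioned on the execution up to the start of round $t$.

\begin{definition}[Algorithm short-term stability~\cite{RP18}]
\label{def:stable}
A scheduler is \emph{stable} with respect to an interval $I\subseteq\,]0,1[$ if, for every computation and every round $t$ that is reached with positive probability and has $\alpha_t\in I$,
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\E_t\bigl[\sum_{p\in U_t}B_{t+1}(p)\bigr]<\sum_{p\in U_t}B_t(p)$, provided that $U_t\neq\emptyset$; and
\item $|R_{t+1}(p)|\le L+1$ for every $p\in S_t$.
\end{enumerate}
It is \emph{locally stable} if, in addition, $\E_t[B_{t+1}(p)]<B_t(p)$ for every $p\in U_t$.
\end{definition}

The proviso in (i) is implicit in~\cite{RP18}: when $U_t=\emptyset$, as in round $0$, both sides vanish. The analysis of WSS in~\cite{RP18} also proceeds one processor at a time, but the local property is not singled out there. The following observation, proved in Appendix~\ref{app:shuttle}, shows that the distinction matters.

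\begin{proposition}
\label{prop:shuttle}
Let $P\ge3$, and consider WS with at most one successful steal per deque and round. There is a scheduler with $L=O(1)$ that is stable with respect to $]0,1[$ and executes every node on the same processor and in the same round as WS.
\end{proposition}

So the aggregate criterion can be met on the largest possible interval without improving the schedule at all. The construction merely passes a few nodes back and forth. For this reason we prove local stability throughout, and we also bound the total number of migrations. In the schedulers of Sections~\ref{sec:method}--\ref{sec:wsr}, a processor of $U_t$ never receives a node.

\subsection{Cost measures}

Within a round our schedulers pass references to nodes, and we call each passing a \emph{transfer}. The node itself migrates at the end of the round, directly to the last holder of the reference. Thus no node migrates twice in a round, and the number of transfers bounds the number of migrations.

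For space we use the model of Blumofe and Leiserson~\cite{BL99}.

\begin{definition}
A computation is \emph{fully strict} if its nodes are partitioned into directed paths, called \emph{threads}, that form a rooted tree as follows. The first node of every non-root thread has an edge from one node of the parent thread, which \emph{spawns} it. No node spawns two threads. Every other edge between threads leads from a thread to its parent.

A thread is \emph{alive} from the moment it is spawned (the root thread, from the start) until all nodes of it and of its descendants are executed. While alive it occupies a frame of fixed size. The \emph{space} of an execution is the largest total size of simultaneously occupied frames. The \emph{serial space} $\Ser$ is the largest total frame size on a root-to-leaf path of the tree.
\end{definition}

\section{A method to steal in batches}
\label{sec:method}

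A backlogged processor may execute one node and enable two. To be locally stable it must then lose more than one node in expectation. When thieves are few, each of them has to take several nodes.

\subsection{The template}

The template has integer parameters $b,m\ge1$. Each processor owns an \emph{assigned} node (possibly none), a deque, an unordered array called its \emph{pouch}, and one shared \emph{cell}. Nodes in the deque or the pouch are \emph{waiting}. The \emph{candidates} of a processor are the nodes of its pouch and the top node of its deque. Initially the root is assigned to one processor and everything else is empty.

In round $t$, the processors of a set $H_t$ are \emph{thieves} and all others are \emph{victims}. We put $\beta_t=|H_t|/P$. There are two modes, each with an associated constant $\kappa$.
\begin{itemize}[noitemsep]
\item In \emph{idle mode}, the thieves are the processors that start the round with no assigned node, and $\kappa=b$.
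\item In \emph{eager mode}, the thieves are the processors that start the round with no waiting node, and $\kappa=b+2$.
\end{itemize}

A \emph{probe} picks one of the $P$ cells uniformly and independently, reads it and, if it holds a node, tries to empty it by CAS. Success steals the node. If one or more simultaneous probes hit a non-empty cell, exactly one of them succeeds.

A round consists of the following phases (see Algorithm~\ref{alg:template}). As in~\cite{RP18}, all branches are padded with no-ops so that the processors stay aligned.
\begin{description}[leftmargin=0cm]
\item[Phase I] All assigned nodes are executed. A thief puts the nodes that it enabled into its pouch. A victim that enabled nodes assigns one of them and pushes the other, if any, onto the bottom of its deque. In a fully strict computation it assigns the one whose thread is deeper in the tree. A victim that enabled nothing assigns the bottom node of its deque or, if the deque is empty, a node of its pouch, if there is one.

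\item[Phase II] There are $m+1$ \emph{passes} of $b$ \emph{slots} each. Before pass $1$, and once more before pass $m+1$, every victim with a waiting node writes a uniformly random candidate into its cell. A thief that has stolen $j$ nodes in the earlier passes of the round probes once in each of the first $b-j$ slots. A node stolen in the first slot of the first pass becomes the thief's assigned node. Other stolen nodes go into its pouch. After passes $m$ and $m+1$, each victim inspects and clears its cell, and deletes the node from its deque or pouch if it was stolen. Finally, a thief with no assigned node assigns a node of its pouch, if there is one.

\item[Phase III] This phase exists only in eager mode. Some processors that hold no node each receive one candidate of another processor and assign it. The results of this section hold for any choice of these transfers.
\end{description}

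\begin{algorithm}[t]
\caption{One round of the template, as run by each processor}
\label{alg:template}
\begin{small}
\begin{algorithmic}[1]
\State decide, according to the mode, whether to be a thief or a victim
\State execute the assigned node, if any, and update the local state \Comment{Phase I}
\For{$pass\gets1,\dots,m+1$} \Comment{Phase II}
  \If{victim with a waiting node \textbf{and} $pass\in\{1,m+1\}$}
    \State $cell\gets$ a uniformly random candidate
  \EndIf
  \State $quota\gets b-{}$(number of nodes stolen so far in this round)
  \For{$slot\gets1,\dots,b$}
    \If{thief \textbf{and} $slot\le quota$ \textbf{and} a probe steals a node $v$}
      \State assign $v$ if $pass=slot=1$; otherwise add $v$ to the pouch
    \EndIf
  \EndFor
  \If{victim \textbf{and} $pass\in\{m,m+1\}$}
    \State delete the offered node if it was stolen, and clear $cell$
  \EndIf
\EndFor
\State if no node is assigned, assign a node of the pouch, if any
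\State in eager mode, take part in the refill \Comment{Phase III}
\end{algorithmic}
\end{small}
\end{algorithm}

Phases I and II take $O(mb)$ steps, and $L\ge2b$.

\begin{lemma}
\label{lem:basic}
At the start of every round $t$, a processor with no assigned node holds no node, $B_t(p)$ is the number of waiting nodes of $p$, and every pouch has at most $\kappa-1$ nodes. Every idle processor is a thief and every processor of $U_t$ is a victim. Condition (ii) of Definition~\ref{def:stable} holds in every round.
\end{lemma}
\begin{proof}
A victim that holds a node after Phase I has an assigned node, and so does a thief that holds a node after Phase II. Assigned nodes are never transferred, and a node received in Phase III is assigned. This gives the first two statements. It follows that $H_t$ is the set of idle processors in idle mode, and $H_t=S_t$ in eager mode.

Only thieves add to their pouches. A thief starts with no waiting node and receives at most $b$ nodes. It enables none in idle mode and at most two in eager mode. So it ends the round with at most $\kappa$ nodes, of which at most $\kappa-1$ are in the pouch. A self-stable victim ends the round with at most two nodes. Finally, $b+2\le2b+1\le L+1$.
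\end{proof}

\subsection{The change of a backlog}

In the first $m$ passes each victim offers only one node. This guarantees that the thieves have capacity left in every pass, whatever the outcome of the probes.

\begin{lemma}[Drift Lemma]
\label{lem:drift}
Suppose that $\gamma=(b+1)\beta_t-1$ is positive. Then every $p\in U_t$ satisfies
\[\E_t[B_{t+1}(p)]\le B_t(p)-\bigl(1-e^{-m\gamma}-e^{-\gamma}\bigr).\]
\end{lemma}
\begin{proof}
Before pass $m+1$ begins, at most one node is stolen from each of the $(1-\beta_t)P$ victims. The number of probes in a pass is fixed when the pass begins, and equals $b\beta_tP$ minus the number of nodes already stolen in the round. It is therefore at least $b\beta_tP-(1-\beta_t)P=\gamma P$. So, conditioned on everything before it, a pass misses the cell of $p$ with probability at most $(1-1/P)^{\gamma P}\le e^{-\gamma}$.

Let $Y_1$ indicate that this cell is probed in one of the first $m$ passes, and let $Y_2$ indicate that it is probed in the last pass. Then $\E_t[Y_1]\ge1-e^{-m\gamma}$ and $\E_t[Y_2]\ge1-e^{-\gamma}$.

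Put $d=B_t(p)\ge1$. After Phase I, $p$ has an assigned node and at most $d+1$ waiting nodes, and it receives nothing. Each of the two events removes a waiting node unless none is left. Hence
\[B_{t+1}(p)\le\max\{d+1-Y_1-Y_2,\,0\}=d+1-Y_1-Y_2,\]
where the equality uses $d\ge1$. Take expectations.
\end{proof}

\subsection{Time, communication and space}

Stolen nodes may now wait in pouches and be stolen again, so the usual analyses of WS do not apply directly. Two features of the template make up for this. A node stolen in the first slot is executed in the next round, and a processor steals only when it starts the round with no waiting node. The next two lemmas are proved in Appendix~\ref{app:costs}.

\begin{lemma}
\label{lem:time}
Let $\Lambda=\sum_t\beta_t$, summed over all rounds of the execution. Then $\E[\Lambda]\le8\kappa T_\infty$, and $\Pr[\Lambda>8\kappa T_\infty+4\kappa\lambda]\le e^{-\lambda}$ for all $\lambda>0$. The execution has at most $T_1/P+\Lambda$ rounds, $bP\Lambda$ transfers and $(m+1)bP\Lambda$ probes.
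\end{lemma}

\begin{lemma}
\label{lem:space}
Every execution of a fully strict computation uses space at most $\kappa P\Ser$.
\end{lemma}

\section{A Batched Work Stealing algorithm}
\label{sec:bws}

\emph{Batched Work Stealing} (BWS) is the template in idle mode. Probes are its only accesses to the scheduling data of other processors, and busy processors make none.

\subsection{Performance of the algorithm}

\begin{theorem}
\label{thm:bws}
Let $b\ge1$, $0<\delta\le1$ and $m=\lceil\delta^{-1}\ln(2/\delta)\rceil$. Then BWS has rounds of $O(mb)$ steps and is locally stable with respect to
\[\Bigl[\frac{1+\delta}{b+1},\,1\Bigr[.\]
In expectation it takes at most $T_1/P+8bT_\infty$ rounds, $8b^2PT_\infty$ migrations and $8(m+1)b^2PT_\infty$ probes. On a fully strict computation it uses space at most $bP\Ser$.
\end{theorem}
\begin{proof}
Here $\beta_t=\alpha_t$. If $\alpha_t$ lies in the interval, then $\gamma\ge\delta$ in Lemma~\ref{lem:drift}. So $e^{-m\gamma}\le\delta/2$ and, by concavity, $1-e^{-\gamma}\ge(1-e^{-1})\delta\ge3\delta/5$. Thus $\E_t[B_{t+1}(p)]\le B_t(p)-\delta/10$ for every $p\in U_t$. Condition (ii) is part of Lemma~\ref{lem:basic}. The costs follow from Lemmas~\ref{lem:time} and~\ref{lem:space} with $\kappa=b$.
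\end{proof}

With $b=2$ and $\delta=1$, an idle processor makes at most four probes per round, and the interval $[2/3,1[$ already exceeds that of WSS. With $b=1$, the threshold approaches $1/2$ and the space bound is exactly that of WS. With $b=\lceil2/\varepsilon\rceil$ and $\delta=1$, the interval contains $[\varepsilon,1[$.

\subsection{A matching lower bound}

\begin{definition}
A scheduler is \emph{idle-directed with capacity $b$} if:
\begin{enumerate}[label=(\alph*),noitemsep]
\item its decisions depend on the dag only through which nodes have been enabled by the nodes executed so far;
\item every processor that starts a round with an attached node is busy;
\item nodes migrate only to processors that are idle in the current round, at most $b$ to each; and
\item if every executed node keeps enabling two nodes, then with positive probability some round has no idle processor.
\end{enumerate}
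\end{definition}

WS and WSS are idle-directed with capacity $1$, and BWS is idle-directed with capacity $b$. For (d), note that in these algorithms a processor that enables a node stays busy, and an idle processor has a positive chance of stealing from a non-empty deque.

\begin{theorem}
\label{thm:lower}
Consider an idle-directed scheduler with capacity $b$ and rounds of length $L$, and let $c=\min\{b,L+1\}$. If $j$ is an integer with $1\le j\le P/(c+1)$, then the scheduler is not stable with respect to any interval that contains $j/P$.
\end{theorem}
\begin{proof}
We follow a finite history of positive probability and build an out-tree, fixing the number of children of a node when it is executed. First every executed node gets two children. By (d), we can choose the history so that it reaches a round with no idle processor. By (c), nothing migrates in such rounds.

Fix a set $A$ of $j$ processors. Nodes executed outside $A$ continue to get two children. A node executed by $p\in A$ gets one child if it is the only node attached to $p$, and no child otherwise. All processors stay busy. After finitely many rounds, each processor of $A$ holds exactly one node and every other processor holds at least two. In one more round, give no children to the nodes executed in $A$ and two to the other executed nodes. In the next round $t$ we have $\alpha_t=j/P$, and $U_t$ is the complement of $A$. Give two children to every node that is ready at the start of round $t$.

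Now connect all leaves of the tree to a new sink. The sink is not enabled before round $t$ ends. By (a), the chosen history has positive probability on this fixed dag.

Suppose that the scheduler is stable with respect to an interval containing $j/P$. By (c) and condition (ii), at most $cj$ nodes leave $U_t$ in round $t$. Each of the $P-j$ processors of $U_t$ executes one node and enables two. So in every outcome
\[\sum_{p\in U_t}B_{t+1}(p)\ge\sum_{p\in U_t}\bigl(|R_{t+1}(p)|-1\bigr)\ge\sum_{p\in U_t}B_t(p)+(P-j)-cj\ge\sum_{p\in U_t}B_t(p),\]
which contradicts condition (i).
\end{proof}

Hence an idle-directed scheduler that is stable with respect to $[\theta,1[$ has $\theta>1/(c+1)-1/P$. Together with Theorem~\ref{thm:bws}, this shows that the infimum of the thresholds attainable for all $P$ with capacity $b$ is exactly $1/(b+1)$. In particular, no analysis of WSS can give a threshold below $1/2$ for all $P$. Also, in this class a threshold $\varepsilon$ for all $P$ requires $L\ge1/\varepsilon-2$.

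\section{A Work Stealing and Refilling algorithm}
\label{sec:wsr}

To get past Theorem~\ref{thm:lower} we use eager mode, in which busy self-stable processors also steal. By the Drift Lemma, a fixed batch size suffices whenever a constant fraction of the processors is self-stable. The remaining danger is a round in which $\varepsilon P$ processors are idle and nearly all others are backlogged. We prevent such rounds by refilling empty processors in Phase III. Definition~\ref{def:stable} covers every history of positive probability, so we use a refill that never fails.

We rely on two published results.

\begin{theorem}[Goldberg and Zwick~\cite{GZ95}]
\label{thm:gz}
Given $a_1,\dots,a_n\in\{0,1\}$, a deterministic Common CRCW PRAM with $n$ processors can compute in $O(\log\log 4n)$ steps numbers $0=y_0,y_1,\dots,y_n$ such that, for $1\le i\le n$,
\[\sum_{j\le i}a_j\le y_i\le2\sum_{j\le i}a_j\qquad\text{and}\qquad y_i-y_{i-1}\ge a_i.\]
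\end{theorem}

Rounding down preserves both properties, so we take the $y_i$ to be integers.

\begin{theorem}[Marcus, Spielman and Srivastava~\cite{MSS18}]
\label{thm:mss}
For all $h\ge3$ and $n\ge2$ there is an $h$-regular bipartite multigraph with $n$ vertices on each side whose adjacency eigenvalues, apart from one copy each of $h$ and $-h$, have absolute value at most $2\sqrt{h-1}$.
\end{theorem}

Approximate prefix sums pack a set into an array with some gaps. This is enough for the processors that request a node, but the processors that offer one must be listed without gaps. We obtain such a list from the sums of the complementary set.

\begin{lemma}
\label{lem:list}
Given $X\subseteq\{1,\dots,n\}$, $n$ processors can compute deterministically, in $O(\log\log4n)$ steps,
\begin{itemize}[noitemsep]
\item an integer $s$ with $|X|\le s\le2|X|$;
\item distinct labels in $\{1,\dots,s\}$ for the members of $X$; and
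\item a list without gaps of $\max\{n-s,0\}$ distinct non-members of $X$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:gz} to the indicator of $X$. Let $s=y_n$, and give $i\in X$ the label $y_i$. The sequence $y$ is non-decreasing and increases strictly at members of $X$, so the labels are as required.

Put $c_i=i-y_i$. Then $c_0=0$, $c_n=n-s$ and $c_i-c_{i-1}\le1-a_i$. Every $i\notin X$ with $1\le c_i\le n-s$ writes $i$ to position $c_i$ of the list, with conflicts resolved arbitrarily. For $1\le k\le n-s$, the first $i$ with $c_i\ge k$ has $c_i=k$ and $a_i=0$. So every position is written. Each $i$ writes at most once, so the entries are distinct.
\end{proof}

Applying this lemma to the whole machine takes a time that grows with $P$. To avoid this, we apply it inside groups of $O(1/\varepsilon)$ processors that are connected by the graph of Theorem~\ref{thm:mss}. The full proof is in Appendix~\ref{app:refill}.

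\begin{lemma}[Refill Lemma]
\label{lem:refill}
Let $0<\varepsilon<1$. After a set-up that depends only on $P$ and $\varepsilon$, the following can be done deterministically in $O(\log\log(4/\varepsilon))$ steps. Given sets of processors $Z\subseteq X$, where each processor knows to which it belongs, match some members of $Z$ with distinct processors outside $X$, so that fewer than $\varepsilon P$ members of $Z$ stay unmatched whenever $|X|\le P/200$.
\end{lemma}

\emph{Work Stealing and Refilling} (WSR) with parameter $\varepsilon$ is the template in eager mode with $b=399$, $m=1$ and the following last phase.
\begin{description}[leftmargin=0cm]
\item[Phase III] Let $X$ be the set of processors that have no waiting node after Phase II, and let $Z\subseteq X$ be the set of those that have no node at all. Run the procedure of Lemma~\ref{lem:refill}. Every matched member of $Z$ receives a candidate of its partner and assigns it.
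\end{description}

\begin{lemma}
\label{lem:dichotomy}
In every round of WSR, $\alpha_t\ge\varepsilon$ implies $|S_t|>P/200$.
\end{lemma}
\begin{proof}
All processors are self-stable in round $0$. For $t\ge1$, consider the sets $X$ and $Z$ of round $t-1$. The idle processors of round $t$ are exactly the unmatched members of $Z$. If there are at least $\varepsilon P$ of them, then $|X|>P/200$ by Lemma~\ref{lem:refill}. No processor gains a waiting node in Phase III, so $X\subseteq S_t$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:wsr}
For every $0<\varepsilon<1$ and $P\ge2$, WSR is locally stable, and hence algorithm short-term stable, with respect to $[\varepsilon,1[$. More precisely, if $\alpha_t\ge\varepsilon$, then
\[\E_t[B_{t+1}(p)]\le B_t(p)-\tfrac14\qquad\text{for every }p\in U_t.\]
After a set-up that depends only on $P$ and $\varepsilon$, its rounds have $O(\log\log(4/\varepsilon))$ steps. In expectation it takes $T_1/P+O(T_\infty)$ rounds and $O(PT_\infty)$ migrations. On a fully strict computation it uses space $O(P\Ser)$. All hidden constants are absolute.
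\end{theorem}
\begin{proof}
In eager mode $H_t=S_t$. If $\alpha_t\ge\varepsilon$, Lemma~\ref{lem:dichotomy} gives $\beta_t>1/200$, so $\gamma=400\beta_t-1>1$. By Lemma~\ref{lem:drift}, every backlog in $U_t$ decreases in expectation by at least $1-2/e>1/4$. Condition (ii) is part of Lemma~\ref{lem:basic}.

Phases I and II take $O(1)$ steps, and Lemma~\ref{lem:refill} bounds the length of Phase III. The remaining bounds are Lemmas~\ref{lem:time} and~\ref{lem:space} with $\kappa=401$.
\end{proof}

\begin{corollary}
\label{cor:whole}
If rounds may have $O(\log\log4P)$ steps, then WSR is locally stable with respect to $]0,1[$, with the same bounds on rounds, migrations and space.
\end{corollary}
\begin{proof}
A positive ratio of idle processors is at least $1/P$. Take $\varepsilon=1/P$.
\end{proof}

\begin{remark}
The running time in steps is $L$ times the number of rounds. It is asymptotically optimal for fixed $\varepsilon$, and within a factor $O(\log\log4P)$ of optimal in Corollary~\ref{cor:whole}. The $O(PT_\infty)$ bound for WSR covers transfers and probes. It does not cover the memory accesses of the matching procedure, which runs in every round. BWS has no such cost.
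\end{remark}

\section{Related work}

The closest work is that of Rito and Paulino~\cite{RP18}. The framework, the criterion, the division of rounds into aligned phases and the balls-into-bins estimate for a single victim are theirs. They raise the outflow of a backlogged processor by letting it donate. We raise it by letting thieves take several nodes.

The whole-execution bounds for WS are due to Blumofe and Leiserson~\cite{BL99} and, for general dags of out-degree two, to Arora, Blumofe and Plaxton~\cite{ABP01}. Lemma~\ref{lem:time} adapts the depth-based potential of~\cite{ABP01}, and it tracks the decrease round by round as Tchiboukdjian, Gast and Trystram do~\cite{TGT13}. Lemma~\ref{lem:space} adapts the busy-leaves argument of~\cite{BL99}. Schedulers with private deques that communicate through a few shared cells were studied by Acar, Chargu\'eraud and Rainey~\cite{ACR13}.

Stealing more than one task is an old idea. Hendler and Shavit~\cite{HS02} designed steal-half queues. For independent tasks with random arrivals, Mitzenmacher~\cite{Mit98} analyzed repeated attempts, multiple steals and stealing before a queue is empty, and Berenbrink, Friedetzky and Goldberg~\cite{BFG03} proved long-run stability of steal-half. These analyses depend on the arrival process and give no round-by-round guarantee for arbitrary dags.

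The labelling in Lemma~\ref{lem:list} is the standard use of~\cite{GZ95} for approximate compaction. Solving small instances at the vertices of an expander, as in Lemma~\ref{lem:refill}, follows the pattern of Tanner's codes~\cite{Tan81}, and Pippenger~\cite{Pip96} used expanders to find matchings deterministically. Chaudhuri~\cite{Cha96} showed that deterministic approximate compaction with $n$ processors needs $\Omega(\log\log n)$ steps. This does not by itself give a lower bound for schedulers.

\section{Conclusion}

In the synchronous model, local short-term stability is attainable above any positive ratio of idle processors with rounds of constant length. It is compatible with the time, communication and space bounds of Work Stealing, up to constant factors. For idle-directed schedulers of capacity $b$, the limiting threshold is $1/(b+1)$. When busy processors may also receive nodes, the threshold can be doubly exponentially small in the round length.

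We do not know whether local stability on all of $]0,1[$ is possible with rounds of constant length and the same costs. We have also not studied asynchronous executions or measured an implementation. BWS, which needs one shared cell per processor and no global operation, is the natural candidate for both.

\appendix

\section{Full proof for Section~\ref{sec:criterion}}
\label{app:shuttle}

\begin{proof}[Proof of Proposition~\ref{prop:shuttle}]
Partition the processors into groups of three to five, and choose distinct members $w,x_0,x_1$ in each group. Run WS, changing only where the deque entries are stored, and hence to whom they are attached. At the start of round $t$, the two bottom entries of every deque of the group (all its entries, if it has fewer) are stored at $x_{t\bmod2}$. The other entries are stored at $w$. Assigned nodes stay with their processors. Only $O(1)$ entries per group change place in a round, so $L=O(1)$. Pad the rounds so that $L\ge10$.

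The backlog of a processor is the number of entries that it stores. Consider a group whose deques have sizes $d_i$ at the start of round $t$ and $d_i'\le d_i+1$ one round later. Its members in $U_t$ are among $w$ and $x_{t\bmod2}$, and their backlogs sum to $\sum_id_i$. One round later, $x_{t\bmod2}$ stores nothing and $w$ stores
\[\sum_i\max\{d_i'-2,0\}\le\sum_i\max\{d_i-1,0\}\]
entries. This is less than $\sum_id_i$ whenever the group meets $U_t$. Summing over these groups gives condition (i).

For condition (ii), a processor other than $w$ never stores more than ten entries. If $w\in S_t$, then all $d_i\le2$, so $w$ stores at most five entries one round later. Counting the assigned node, $|R_{t+1}(p)|\le11\le L+1$ for all $p\in S_t$.
\end{proof}

\section{Full proofs for Section~\ref{sec:method}}
\label{app:costs}

\subsection{Full proof of Lemma~\ref{lem:time}}

Give the root depth $0$, and give a node enabled by $u$ the depth of $u$ plus one. Depths are at most $T_\infty-1$. The \emph{weight} of a ready node of depth $d$ is $6^{T_\infty-d}$. Its \emph{potential} is its weight if it is waiting, and half its weight if it is assigned. Let $\Phi_t$ be the total potential at the start of round $t$.

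\begin{lemma}
\label{lem:contract}
$\E_t[\Phi_{t+1}]\le\bigl(1-\beta_t/(4\kappa)\bigr)\Phi_t$.
\end{lemma}
\begin{proof}
First we observe that depths increase strictly from the top to the bottom of every deque, and that the assigned node is at least as deep as the bottom node. Indeed, nodes enabled by the assigned node are deeper than all nodes of the deque, and two such nodes have equal depth. Assigning the bottom node or removing the top node preserves the property. Every other assignment takes place when the deque is empty.

Hence the potential of a deque is at most $6/5$ times that of its top node. By Lemma~\ref{lem:basic}, a victim has at most $\kappa$ candidates. So the expected potential of a uniformly random candidate is at least $5/(6\kappa)$ times the potential of all waiting nodes of the victim.

Let $W$ be the potential of the nodes that are waiting both at the start of round $t$ and after Phase I. All of them belong to victims. The remaining potential $\Phi_t-W$ belongs to nodes that are executed or become assigned in Phase I. An executed node of weight $x$ has potential $x/2$ and is replaced by at most two nodes, of total potential at most $x/3$. A node that becomes assigned loses half its potential. So Phase I lowers the potential by at least $(\Phi_t-W)/3$. No later operation of the round raises it.

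Condition on the state after Phase I. All $\beta_tP$ thieves probe in the first slot. Each cell is hit in that slot with probability at least $1-e^{-\beta_t}\ge3\beta_t/5$, independently of the candidate that it holds. The candidate then becomes assigned and loses half its potential. The expected decrease in this slot is therefore at least
\[\frac12\cdot\frac{3\beta_t}{5}\cdot\frac{5}{6\kappa}\,W=\frac{\beta_t}{4\kappa}\,W.\]
Since $1/3\ge\beta_t/(4\kappa)$, the two decreases add up to at least $\beta_t\Phi_t/(4\kappa)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
The value $\beta_t$ is determined at the start of round $t$. By Lemma~\ref{lem:contract},
\[M_t=\Phi_t\exp\Bigl(\frac1{4\kappa}\sum_{s<t}\beta_s\Bigr)\]
is a supermartingale. Let $\sigma$ be the first round at whose start the sink is ready. The sink is then the only ready node, so it is assigned and $\sigma$ is the last round. Every round executes a node, so $\sigma$ is a stopping time bounded by $T_1$.

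Put $\Lambda'=\sum_{s<\sigma}\beta_s$, so that $\Lambda\le\Lambda'+1$. We have $\Phi_0=6^{T_\infty}/2$ and $\Phi_\sigma\ge3$. Optional stopping gives
\[\E\bigl[e^{\Lambda'/(4\kappa)}\bigr]\le6^{T_\infty-1}.\]
By Jensen's inequality, $\E[\Lambda']\le4\kappa(T_\infty-1)\ln6$. By Markov's inequality, $\Lambda'$ exceeds this bound by more than $4\kappa\lambda$ with probability at most $e^{-\lambda}$. Both claims on $\Lambda$ follow, because $4\kappa(T_\infty-1)\ln6+1\le8\kappa T_\infty$.

Since $\sum_t(1-\alpha_t)P=T_1$, the number of rounds is $T_1/P+\sum_t\alpha_t\le T_1/P+\Lambda$. A thief makes at most $(m+1)b$ probes per round. Only thieves receive nodes: in eager mode every victim lies in $U_t$ and has an assigned node throughout Phase III. A thief receives either at most $b$ nodes in Phase II, or none there and at most one in Phase III. Summing over the rounds completes the proof.
\end{proof}

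\subsection{Full proof of Lemma~\ref{lem:space}}

\begin{proof}
A thread has at most one ready node. For each processor, list its deque from top to bottom, followed by its assigned node. We claim that the thread of each listed node is a proper ancestor of the thread of the next.

Suppose that a victim executes a node of thread $\Gamma$. The nodes of its deque lie in proper ancestors of $\Gamma$. The enabled nodes lie in distinct threads among the parent of $\Gamma$, $\Gamma$ itself and one child of $\Gamma$. If one lies in the parent, then no node of the deque does, since the parent has at most one ready node. So the nodes of the deque lie in proper ancestors of the threads of all enabled nodes. Of two enabled nodes, the one in the deeper thread is assigned, so the claim is preserved. It is also preserved by assigning the bottom node and by removing the top node. Every other assignment takes place when the deque is empty. This proves the claim.

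The set of alive threads changes only when the nodes of a round are executed, which happens simultaneously. So it suffices to consider the start of a round. The alive threads form a subtree that contains the root thread. Let $\Gamma$ be a leaf of this subtree. Every child that $\Gamma$ has spawned is completely executed, together with its descendants. Since $\Gamma$ is alive, it has an unexecuted node; let $v$ be the first. By acyclicity, a child with an edge into $v$ is spawned by a node that precedes $v$ in $\Gamma$, so that child is completely executed. Hence $v$ is ready.

If $v$ were in a deque, the claim would make $\Gamma$ a proper ancestor of the thread of an assigned node. That thread is alive, which is impossible because $\Gamma$ is a leaf. So $v$ is assigned or lies in a pouch. By Lemma~\ref{lem:basic} there are at most $\kappa P$ such nodes, and hence at most $\kappa P$ leaves. The paths from the root to these leaves cover all alive threads, and each path has total frame size at most $\Ser$.
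\end{proof}

\section{Full proof for Section~\ref{sec:wsr}}
\label{app:refill}

\begin{proof}[Proof of Lemma~\ref{lem:refill}]
Let $h=\lceil96/\varepsilon\rceil$.

\emph{Small machines.} Suppose that $P<4h/\varepsilon$. Apply Lemma~\ref{lem:list} to $X$, and match the member of $Z$ with label $\ell$ to the $\ell$-th entry of the list, if there is one. If $|X|\le P/200$, then $s\le P/100\le P-s$, so all of $Z$ is matched. Since $P=O(\varepsilon^{-2})$, this takes $O(\log\log(4/\varepsilon))$ steps.

\emph{Set-up.} From now on let $P\ge4h/\varepsilon$. Form $n=\lfloor P/(2h)\rfloor\ge2$ \emph{rows} of $2h$ processors each. Fewer than $2h\le\varepsilon P/2$ processors are left over, and they take no part. In particular $hn>P/4$. Fix a graph as in Theorem~\ref{thm:mss}. Its left vertices are the rows, and we call its right vertices \emph{columns}. Each edge has one \emph{offer} position and two \emph{request} positions in the memory of its column. The $i$-th processor of a row stores the addresses of the positions of the row's $\lceil i/2\rceil$-th edge.

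\emph{Rows.} Every row applies Lemma~\ref{lem:list} to its members of $X$. Call the row \emph{rich} if the resulting $s$ is at most $h/2$, and \emph{poor} otherwise.

The list of a rich row has $2h-s\ge s+h$ entries. Each of the row's members of $Z$ is matched with the entry given by its label, which is at most $s$. The entries $s+1,\dots,s+h$ are written to the offer positions of the row's $h$ edges. A poor row makes no offers. Its members of $Z$ write their names to request positions, each processor having a position of its own.

\emph{Columns.} The processors of row $j$ now act for column $j$. Let $k_j$ be the number of edges from poor rows to this column. These are exactly its edges without an offer. Applying Lemma~\ref{lem:list} to them, as a subset of the column's $h$ edges, gives a list of at least $h-2k_j$ distinct offers. The column has at most $2k_j$ requests. A second application, to the occupied positions among its $2h$ request positions, gives them distinct labels of size at most $4k_j$. The request with label $\ell$ is matched with the $\ell$-th offer, if there is one, and both processors are notified. All requests of the column are matched if $k_j\le h/6$.

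Every processor outside $X$ is used at most once, so the result is a valid matching for every input. The procedure consists of three applications of Lemma~\ref{lem:list} on at most $2h$ items, run in parallel in all rows, and $O(1)$ further steps. Each processor then resets the scratch cells that it wrote. The total time is $O(\log\log(4/\varepsilon))$.

\emph{Unmatched processors.} Suppose that $|X|\le P/200<hn/50$, and let $A$ be the set of poor rows. A poor row has more than $h/4$ members of $X$, so $|A|\le4n/50<n/12$.

Let $N$ be the $n\times n$ biadjacency matrix of the graph, and let $f=\mathbf 1_A-(|A|/n)\mathbf 1$. Then $f$ is orthogonal to $\mathbf 1$ and $\|f\|^2\le|A|$. By Theorem~\ref{thm:mss},
\[\sum_j\Bigl(k_j-\frac{h|A|}{n}\Bigr)^2=\|N^{\mathsf T}f\|^2\le4h|A|\le\frac{hn}{3}.\]
A column with $k_j>h/6$ contributes more than $(h/12)^2$ to this sum. So there are at most $48n/h$ such columns. Each holds at most $2h$ requests, and therefore at most
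\[96n\le\frac{48P}{h}\le\frac{\varepsilon P}{2}\]
requests are unmatched. Adding the fewer than $\varepsilon P/2$ left-over processors, fewer than $\varepsilon P$ members of $Z$ stay unmatched.
\end{proof}

\end{document}
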